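# Multi-Level Perturbation with Continuous Invertible Schemes: A Sharp Bound on the Release History

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A data holder with recipients of unequal trust must hand out perturbed copies of a table so that pooling copies reveals no more than the most accurate one. Xiao, Tao and Chen achieved this for uniform perturbation, using O(n+m) expected space and O(n+log m) expected time per request, for n tuples and m releases. Their analysis depends on the special form of uniform noise.

We extend their result to every scheme of invertible s×s perturbation matrices that vary continuously with the privacy level, provided the scheme admits collusion-proof release at all. Our main theorem states that a tuple's released value changes at most κ−1 times in expectation across all levels, where κ is the ∞-norm condition number of the noisiest matrix. The bound involves neither s nor m, and the coefficient of κ cannot be lowered. With unit-cost real arithmetic, it yields O(κn+m) space with probability at least 1−2⁻ⁿ, and O(n+log m+s³) worst-case time per request. For the retention-replacement schemes in this class, which include uniform perturbation, the bound improves to ln((κ+1)/2). After preprocessing, these schemes need only O(n) expected space and time when κ is bounded, however large m is. We also show that, for any fixed scheme in the class and any fixed table, exact protection of the whole table can require (1−o(1))log₂m bits of memory per expected change.

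## 1. INTRODUCTION

Random perturbation protects a table by randomizing each sensitive value before release [2, 18]. A method of this kind is described by a *perturbation matrix* P, whose entry P(x,y) is the probability of publishing y when the true value is x. An analyst estimates the original frequencies by applying P⁻¹ to the published ones. The matrix should therefore be invertible, and its condition number governs the accuracy of the estimates [2].

When recipients are trusted to different degrees, each should obtain a copy at a suitable privacy level. Independent copies are unsafe, because recipients can combine them to reduce the noise. Xiao, Tao and Chen [19] solved this problem for *uniform perturbation*, which keeps a value with probability p and otherwise draws a uniform one. Their algorithm accepts levels in any order, gives each copy the right distribution, and makes collusion useless. It is also compact. If all levels are at least c, then a tuple's released values, listed by level, change fewer than ln(1/c) times in expectation, and only the changes are stored.

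### 1.1 Perturbation beyond uniform noise

A holder may want the noise to respect the structure of the domain. Consider two respiratory diseases, pneumonia and bronchitis, and two digestive ones, gastritis and ulcer. Suppose that a value is kept with probability p. Otherwise, a fair coin decides whether its replacement is uniform within its own group or within the whole domain.

Let Alice have level 1/2 and Bob level 1/4. Under uniform perturbation, Bob's copy could be made by perturbing Alice's once more with retention probability 1/2. Here that recipe moves a value out of its group with probability 7/32, whereas Bob's level prescribes 3/16. A different rule repairs this example. For some other schemes, no rule exists.

The harder issue is storage. Under uniform perturbation, all values change at the same rate. In general, the rates depend on both the level and the current value, so a tuple could keep landing on values that are about to change. We show that a bounded condition number limits this effect, whatever the size of the domain.

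### 1.2 Contributions

We consider continuous families of invertible s×s perturbation matrices. Such a family admits collusion-proof release exactly when it is *ordered*, meaning that each noisier matrix is a post-processing of each more accurate one (Theorem 1). This fact is elementary. Our contributions concern the cost of serving ordered families.

1. **A sharp bound on the history.** A tuple's value changes at most κ−1 times in expectation (Theorem 2). For large κ, some families force (1−o(1))κ changes (Theorem 6).

2. **Compact release for the whole class.** With unit-cost real arithmetic, O(κn+m) space suffices with probability at least 1−2⁻ⁿ. Each request takes O(n+log m+s³) worst-case time, independently of κ (Theorem 3). The s³ term is absent for uniform perturbation.

3. **No dependence on m for retention-replacement schemes.** When a value is kept with probability p and otherwise replaced through a fixed matrix, one matrix inversion decides whether the family is ordered. If it is, the expected number of changes is at most ln((κ+1)/2), which recovers the bound of [19] (Theorem 4). For bounded κ, preprocessing gives O(n) expected space and time in the same model (Theorem 5).

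4. **A memory lower bound.** For a fixed ordered family and table, every exact algorithm that protects the whole table needs (1−o(1))log₂m bits per expected change on some sequence of m requests (Theorem 7).

Section 2 surveys earlier work, and Sections 3 and 4 set up the problem. Section 5 gives the algorithm. Section 6 proves the upper bounds, Section 7 proves the lower bounds, and Section 8 concludes.

## 2. RELATED WORK

Two lines of research are relevant: multi-level release, and the theory of Markov chains with invertible transition matrices.

**Multi-level Release.** The closest work is [19], from which we take the problem, sampling between two neighboring levels, and storing only changes. That paper remarks, without analysis, that its idea applies to the non-uniform replacement distributions of [1]. Related constructions handle Gaussian noise [14], the geometric mechanism [10], Laplace noise [12], and randomized response with increasing budgets [15]. In particular, Gupte and Sundararajan [10] use a cascade of stochastic matrices, as we do. The underlying order is Blackwell's [6].

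Andersson et al. [3] support requests in arbitrary order for additive noise families ordered by convolution. Their general algorithm keeps the past releases. Wang et al. [17] treat additive noise through characteristic functions, and also give constructions for mechanisms with other output domains, which we do not cover. Koufogiannis and Pappas [13] show that a Laplace noise process makes a Poisson number of jumps, and sample the entire process in advance. Theorem 5 borrows that idea.

**Invertible Markov Chains.** Goodman [9] showed that the logarithm of the determinant is a natural clock for a finite time-inhomogeneous chain. His inequality (Lemma 4 below) bounds the expected number of changes by s ln κ, which grows with the domain.

For time-*homogeneous* chains, recent proofs of Kendall's Markov group conjecture [4, 5] give bounds independent of the number of states. For example, [4, Corollary 6.1] bounds every exit rate by κ²/(4t) when the transition matrix at time t has an inverse of norm κ. Those results control all rates, even on countable spaces, but assume a constant generator. Theorem 2 controls the expected number of jumps, allows the generator to vary, and is linear in κ. We know of no earlier bound in terms of κ alone for inhomogeneous chains.

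## 3. PRELIMINARIES

Let DOM be a domain of size s. A matrix is *stochastic* if it is nonnegative and its rows sum to 1. We write $\|A\|$ for the largest absolute row sum of A. For a row vector, this is the $\ell_1$ norm.

Fix $c\in(0,1)$. A *scheme* is a continuous map $p\mapsto P_p$ from $[c,1]$ to the invertible stochastic matrices on DOM. The number p is the *level*, and higher levels go to more trusted recipients. Define

$$\kappa=\|P_c^{-1}\|,\qquad K_{p,q}=P_p^{-1}P_q .$$

Since $\|P_c\|=1$, κ is the condition number of $P_c$. The rows of $K_{p,q}$ sum to 1, and

$$P_pK_{p,q}=P_q,\qquad K_{p,q}K_{q,r}=K_{p,r},\qquad K_{p,p}=I. \tag{1}$$

The scheme is *ordered* if $K_{p,q}$ is nonnegative whenever $p\ge q$. Running any Markov chain on DOM with bounded, time-varying rates for time $1-p$ gives an ordered scheme.

The parameter κ need not grow with s. If all diagonal entries of $P_c$ are at least $\rho>1/2$, the Neumann series gives $\kappa\le1/(2\rho-1)$. For uniform perturbation, $P_p(x,y)=p\,\mathbf 1[x=y]+(1-p)/s$, and

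$$(\kappa+1)/2=1+(1/c-1)(1-1/s)<1/c. \tag{2}$$

## 4. PROBLEM DEFINITION

The dataset D has n tuples. Its non-sensitive attributes are published unchanged, so we identify a table with its sensitive column. Let $\mathbf x=(x_1,\dots,x_n)$ be that column in D. For a matrix A and two tables, write

$$A(\mathbf x,\mathbf y)=\prod_{t=1}^nA(x_t,y_t).$$

This is the n-th Kronecker power of A, so the notation respects products and inverses.

Requests arrive one at a time. Each names a level, possibly a repeated one, and must be answered with a table before the next is known. An algorithm is *correct* if the following hold for every finite sequence of requests.

- **Distribution.** For every $\mathbf x$, a response at level p has distribution $P_p(\mathbf x,\cdot)$.
- **Collusion.** For every prior on $\mathbf x$ and every non-empty set of responses, the posterior given the set equals the posterior given any one of its members of highest level.

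These are the goals of [19], stated for whole tables. That paper formalizes them tuple by tuple, because its algorithm treats tuples independently.

For upper bounds, a word holds a real number, a domain value, or a pointer. Elementary operations on reals and uniform random draws take unit time. We assume that $P_p$ can be evaluated in $O(s^3)$ time and $O(s^2)$ space.

| Symbol | Description |
|---|---|
| n, m, s | Numbers of tuples, requests, and domain values |
| $P_p$ | Perturbation matrix at level $p\in[c,1]$ |
| $K_{p,q}$ | The matrix $P_p^{-1}P_q$ |
| κ | The norm of $P_c^{-1}$ |
| $N(x)$ | Expected number of changes over all levels for true value x (Section 6) |
| $N(D)$ | The sum $\sum_tN(x_t)$ |

**Table 1: Notation**

## 5. MULTI-LEVEL PERTURBATION WITH GENERAL MATRICES

Section 5.1 describes an algorithm for ordered schemes. Section 5.2 shows that it is correct, and that all correct algorithms have the same output distribution.

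### 5.1 Algorithm

The holder maintains a set H of levels, with one table for each. Initially $H=\{1,c\}$. The table at level 1 is drawn from $P_1(\mathbf x,\cdot)$, and the table at level c is obtained by perturbing it with $K_{1,c}$. Both remain private unless requested. Every other level is filled in between its two neighbors, as in Figure 1.

> **Algorithm** *matrix-pert*(p)
>
> 1. if $p\in H$, return the table at level p
> 2. let $l>p>r$ be the neighbors of p in H
> 3. for each tuple, with values $y_l$ and $y_r$ at these levels, independently draw a value z with probability $K_{l,p}(y_l,z)\,K_{p,r}(z,y_r)/K_{l,r}(y_l,y_r)$
> 4. add p and the new table to H, and return the table

**Figure 1: Multi-level perturbation for an ordered scheme**

The probabilities in Line 3 sum to 1 by Equation 1.

**Example 1.** In the scheme of Section 1.1, $K_{1/2,1/4}$ keeps a disease with probability 17/24. It moves to the other disease of the same group with probability 5/24, and to each remaining disease with probability 1/24.

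Suppose that the true value is pneumonia, Bob has received bronchitis, and Alice now asks for level 1/2. Order the diseases as in Section 1.1. The pneumonia row of $K_{1,1/2}$ is (11,3,1,1)/16, and the bronchitis column of $K_{1/2,1/4}$ is (5,17,1,1)/24. Alice's value is therefore drawn from (55,51,1,1)/108.

### 5.2 Theoretical analysis

Fix a sequence of requests. Sort its levels as $p_1\ge\dots\ge p_m$, and let $\mathbf Y_1,\dots,\mathbf Y_m$ be the corresponding responses.

**LEMMA 1.** *An algorithm is correct if and only if, for every sequence of requests,*

$$\Pr[\mathbf Y_1=\mathbf y_1,\dots,\mathbf Y_m=\mathbf y_m\mid\mathbf x]=P_{p_1}(\mathbf x,\mathbf y_1)\prod_{i=1}^{m-1}K_{p_i,p_{i+1}}(\mathbf y_i,\mathbf y_{i+1}). \tag{3}$$

PROOF. Assume Equation 3. By Equation 1 and the unit row sums, summing out any response leaves an expression of the same form. A single response thus has the required distribution. For any set of responses, $\mathbf x$ appears only in the factor for a member of highest level. The other factors cancel in Bayes' rule, which gives the collusion requirement.

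Conversely, assume correctness. Apply the collusion requirement to $\mathbf Y_i,\dots,\mathbf Y_m$ under the uniform prior. It says that, given $\mathbf Y_i$, the responses $\mathbf Y_{i+1},\dots,\mathbf Y_m$ are independent of the input. Call their conditional distribution $G_i(\mathbf y_i;\mathbf y_{i+1},\dots,\mathbf y_m)$, with $G_m=1$. It is defined for every $\mathbf y_i$, because an invertible matrix has no zero column. For every $\mathbf x$,

$$\sum_{\mathbf y_i}P_{p_i}(\mathbf x,\mathbf y_i)\,G_i(\mathbf y_i;\mathbf y_{i+1},\dots)=P_{p_{i+1}}(\mathbf x,\mathbf y_{i+1})\,G_{i+1}(\mathbf y_{i+1};\dots),$$

since both sides give the probability of $\mathbf y_{i+1},\dots,\mathbf y_m$. Multiplying by $P_{p_i}^{-1}$ yields $G_i=K_{p_i,p_{i+1}}(\mathbf y_i,\mathbf y_{i+1})\,G_{i+1}$. Equation 3 follows. □

Thus the values of each tuple must form a Markov chain in decreasing order of level, and different tuples must have independent chains.

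**THEOREM 1.** *A scheme has a correct algorithm if and only if it is ordered. In that case,* matrix-pert *is correct.*

PROOF. Given a correct algorithm, take two requests $p\ge q$. The preceding proof shows that $K_{p,q}(\mathbf y_1,\mathbf y_2)=G_1\ge0$. Summing over all coordinates of $\mathbf y_2$ but one shows that $K_{p,q}$ is nonnegative.

For an ordered scheme, the tables in H satisfy Equation 3 after initialization. Line 3 replaces the factor $K_{l,r}$ by the two factors $K_{l,p}$ and $K_{p,r}$, so the equation is preserved. Summing out unrequested tables gives Equation 3 for the responses. Repeated levels contribute identity factors. □

## 6. MINIMIZING SPACE AND TIME

Storing all tables would take Θ(nm) space. We first bound the number of differences between adjacent tables, and then turn the bound into data structures.

Fix an ordered scheme and a true value x. For a finite set H of levels $p_1>\dots>p_k$, let $Y_1,\dots,Y_k$ be the chain of Equation 3 for one tuple. A *change* is an index i with $Y_i\ne Y_{i+1}$. Let $\mathit{disp}_H$ be the number of changes, and define

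$$N(x)=\sup_HE[\mathit{disp}_H].$$

Deleting terms of a sequence cannot increase its number of changes. Hence $E[\mathit{disp}_H]$ does not decrease when H is enlarged.

**A bound on the history.** We use a potential function. For an invertible stochastic matrix P with inverse U, put

$$w_j(y,y')=\min\{P(j,y)P(x,y'),\;P(j,y')P(x,y)\},$$

$$\Phi(P)=\frac12\sum_{j,y,y'\in DOM}w_j(y,y')\,|U(y,j)-U(y',j)|. \tag{4}$$

The entry $U(y,j)$ is the unbiased estimate, on seeing y, of the indicator that the true value is j. So Φ measures the disagreement between two such estimates. The minimum in $w_j$ serves two purposes. It keeps the sum over j bounded, and its concavity ensures that further perturbation cannot decrease Φ.

**LEMMA 2.** $0\le\Phi(P)\le\|P^{-1}\|-1$.

PROOF. Nonnegativity is clear. Terms with $y=y'$ vanish, and $w_j$ is symmetric. By the triangle inequality and $w_j(y,y')\le P(j,y')P(x,y)$,

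$$\Phi(P)\le\sum_{j,y}|U(y,j)|\sum_{y'\ne y}w_j(y,y')\le\sum_yP(x,y)\sum_j|U(y,j)|\,(1-P(j,y)).$$

For each y, we have $\sum_j|U(y,j)|\le\|U\|$ and $\sum_j|U(y,j)|P(j,y)\ge(UP)(y,y)=1$. □

The next lemma shows that a small step raises Φ by nearly the probability of a change, or more.

**LEMMA 3.** *Let $0<\varepsilon<1/3$. Let K be an invertible stochastic matrix such that K and $K^{-1}$ are entrywise within ε of I. Then*

$$\Phi(PK)-\Phi(P)\ge(1-3\varepsilon)\sum_yP(x,y)\,(1-K(y,y)).$$

PROOF. Let $U'$ and $w'_j$ be the inverse and the weights of $PK$. Then $U=KU'$ and $U'P=K^{-1}$. The weight $w'_j(z,z')$ is the smaller of

$$\sum_{y,y'}P(j,y)P(x,y')K(y,z)K(y',z')\quad\text{and}\quad\sum_{y,y'}P(j,y')P(x,y)K(y,z)K(y',z').$$

Both are at least $\sum_{y,y'}w_j(y,y')K(y,z)K(y',z')$. Therefore

$$\Phi(PK)\ge\frac12\sum_{j,y,y'}w_j(y,y')\sum_{z,z'}K(y,z)K(y',z')\,|U'(z,j)-U'(z',j)|. \tag{5}$$

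*Terms with $y\ne y'$.* By the triangle inequality and $U=KU'$, the inner sum is at least $|U(y,j)-U(y',j)|$. These terms contribute at least $\Phi(P)$ in total.

*Terms with $y=y'$.* Here $w_j(y,y)=P(x,y)P(j,y)$. Keep only the pairs $(z,z')$ in which exactly one member equals y. Their contribution is

$$\sum_yP(x,y)K(y,y)\sum_{z\ne y}K(y,z)\sum_jP(j,y)\,|U'(y,j)-U'(z,j)|.$$

The sum over j is at least

$$(U'P)(y,y)-(U'P)(z,y)=K^{-1}(y,y)-K^{-1}(z,y)\ge1-2\varepsilon .$$

Also $K(y,y)\ge1-\varepsilon$ and $\sum_{z\ne y}K(y,z)=1-K(y,y)$. The lemma follows from $(1-\varepsilon)(1-2\varepsilon)\ge1-3\varepsilon$. □

We can now prove the main result.

**THEOREM 2.** *For every ordered scheme and every $x\in DOM$, $N(x)\le\kappa-1$.*

PROOF. Fix H and $\varepsilon\in(0,1/3)$. The map $(p,q)\mapsto K_{p,q}$ is uniformly continuous on $[c,1]^2$, and $K_{p,q}^{-1}=K_{q,p}$. We can therefore enlarge H to levels $p_1>\dots>p_k=c$ such that every $K_i=K_{p_i,p_{i+1}}$ satisfies the hypothesis of Lemma 3. Since

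$$\Pr[Y_i\ne Y_{i+1}]=\sum_yP_{p_i}(x,y)\,(1-K_i(y,y)),$$

summing Lemma 3 over i and applying Lemma 2 gives

$$(1-3\varepsilon)\,E[\mathit{disp}_H]\le\Phi(P_c)-\Phi(P_{p_1})\le\kappa-1.$$

Let ε tend to 0. □

**Implementation of *matrix-pert*.** We store the differences between adjacent tables, together with occasional full copies. Charging a short scan to the size of the output is a standard device, as in filtering search [7].

**THEOREM 3.** *For an ordered scheme,* matrix-pert *can answer each request in $O(n+\log m+s^3)$ worst-case time, using $O(n+s^2)$ temporary words. After any m requests, its stored data occupy $O(n+m+N(D))=O(\kappa n+m)$ words in expectation, and $O(\kappa n+m)$ words with probability at least $1-2^{-n}$. All hidden constants are absolute.*

PROOF. *Structure.* Keep H in a balanced search tree and a doubly linked list. Call two adjacent levels a *gap*. Each gap stores the tuples whose values differ at its ends, with their values at the lower end. Its *weight* is one plus the number of those tuples, and is at most $W=n+1$.

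Divide the gaps into consecutive *blocks*, and store the full table at the highest level of each block. We maintain that every block has weight at most 4W, and at least W unless it is the only block. If the tuples have Δ changes in total, the total weight is at most $\Delta+m+1$. The structure then takes $O(n+m+\Delta)$ words.

*Requests.* Locate p in $O(\log m)$ time. Walk to the start of the relevant block, copy its table, and replay the differences. This recovers the tables needed by Figure 1 in $O(n)$ time.

Compute the matrices of Line 3 in $O(s^3)$ time, and bucket the tuples by the pair $(y_l,y_r)$. For each non-empty bucket, build an alias table in $O(s)$ time, after which each draw takes constant time [16]. Sampling thus costs $O(n+s^3)$, as does initialization.

Replace the old gap by two new gaps in the same block. The weight of the block does not decrease, and it rises by at most 2W. If it exceeds 4W, cut the block after its shortest prefix of weight at least 2W. The two parts have weights in $[2W,3W)$ and $(W,4W]$. One more replay produces the full table for the second part.

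*Size.* We have $E[\Delta]\le N(D)\le(\kappa-1)n$ by Theorem 2.

For the tail bound, consider a chain holding any value at a level $p>c$. Its continuation is the chain of the ordered scheme $q\mapsto K_{p,q}$ on $[c,p]$, up to a rescaling of the levels. Moreover, $\|K_{p,c}^{-1}\|=\|P_c^{-1}P_p\|\le\kappa$. By Theorem 2 and Markov's inequality, it makes at least $b=\lceil4\kappa\rceil$ further changes with probability at most 1/4.

Let $V_t=\lfloor\mathit{disp}_H/b\rfloor$ for tuple t. Restarting the chain after every b changes gives $\Pr[V_t\ge k]\le4^{-k}$, so $E[2^{V_t}]\le2$. By independence,

$$\Pr\Big[\sum_tV_t\ge2n\Big]\le2^n/2^{2n}=2^{-n}.$$

Outside this event, $\Delta\le b\sum_t(V_t+1)\le3bn\le15\kappa n$. □

For uniform perturbation, Line 3 is a mixture of the point masses at $y_l$ and $y_r$ and the uniform distribution. It can be sampled in constant time, as in [19], so the terms in s disappear.

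**Remark.** The space bounds also hold if each request is a function of the earlier responses. With m requests, only finitely many levels can occur over all transcripts. The probability of each transcript, together with the two initial tables, is still given by Equation 3. The run is therefore distributed as if the tables at all those levels had been drawn beforehand, and its changes are at most the changes among those tables.

**Retention-replacement schemes.** Let R be any stochastic matrix, and consider

$$P_p=pI+(1-p)R. \tag{6}$$

A value x is kept with probability p, and is otherwise replaced by a draw from row x of R. The condition in the next theorem says that $P_c$ is an inverse M-matrix. The algebra used for it and for Example 2 is familiar from the theory of such matrices [8, 11].

**THEOREM 4.** *Suppose that $P_c$ is invertible. Equation 6 defines an ordered scheme if and only if $P_c^{-1}$ has no positive off-diagonal entry. In that case, $N(x)\le L:=\ln((\kappa+1)/2)$ for every x.*

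PROOF. For an ordered scheme and $c<p<1$, Equation 6 gives

$$K_{p,c}=I+\frac{p-c}{1-p}\,(I-P_p^{-1}).$$

So $P_p^{-1}$ has no positive off-diagonal entry. Let p tend to c.

Conversely, assume the sign condition. The rows of $P_c^{-1}$ sum to 1, so its largest diagonal entry is $\gamma=(\kappa+1)/2$. If $\gamma=1$, every $P_p$ equals I and the claims are trivial. Otherwise $S=(\gamma I-P_c^{-1})/(\gamma-1)$ is stochastic. For $1\le\beta\le\gamma$, the matrix $A_\beta=\beta I-(\beta-1)S$ is invertible by the Neumann series, and

$$J_\beta:=A_\beta^{-1}S=\sum_{k\ge1}\frac1\beta\Big(1-\frac1\beta\Big)^{k-1}S^k \tag{7}$$

is stochastic. Put $\alpha=(p-c)/(1-c)$ and $\beta(p)=1+\alpha(\gamma-1)$. Since $A_\gamma=P_c^{-1}$,

$$P_p=\alpha I+(1-\alpha)P_c=A_{\beta(p)}P_c,$$

which is invertible. All these matrices commute. For $p\ge q$, writing $\beta=\beta(p)$ and $\beta'=\beta(q)$, we obtain

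$$K_{p,q}=A_\beta^{-1}A_{\beta'}=\frac{\beta'}\beta I+\Big(1-\frac{\beta'}\beta\Big)J_\beta. \tag{8}$$

The scheme is thus ordered. A change between p and q has probability at most $1-\beta'/\beta\le\ln(\beta/\beta')$. These bounds telescope to at most $\ln\gamma$. □

By Equation 2, this contains the ln(1/c) bound of [19].

**Example 2.** Take any taxonomy, that is, a sequence of increasingly coarse partitions of DOM. Let $\Pi_i$ replace a value by a uniform one from its class in partition i, with $\Pi_0=I$. If R is a mixture of these matrices, then $P_c=\sum_ia_i\Pi_i$ with $a_i\ge0$ and $a_0\ge c$. Put $b_i=a_0+\dots+a_i$. From $\Pi_i\Pi_j=\Pi_{\max(i,j)}$ we get

$$P_c^{-1}=\frac{I}{b_0}-\sum_{i\ge1}\Big(\frac1{b_{i-1}}-\frac1{b_i}\Big)\Pi_i .$$

Every such scheme, including that of Section 1.1, is therefore ordered with $L\le\ln(1/c)$.

In contrast, let R be the cyclic shift on three values. Then $P_p^{-1}$ is a positive multiple of $p^2I-p(1-p)R+(1-p)^2R^2$. The sign condition fails, so no correct algorithm exists.

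Equation 8 also lets us draw the whole history in advance, as [13] does for Laplace noise.

**THEOREM 5.** *An ordered scheme of the form (6) has a correct algorithm with $O(s^3+\kappa n)$ expected preprocessing time. Afterwards it uses $O((1+L)n)$ expected space and $O(n+\log(2+L))$ expected time per request, for any number of requests.*

PROOF. Assume $\gamma>1$. Start with the table $\mathbf x$, and let β fall from γ to 1. Generate events by a Poisson process of rate n in the variable $\ln(\gamma/\beta)$. At each event, choose a tuple uniformly and perturb its current value with $J_\beta$. Record β, the tuple, and the new value. Save the full table at the start and after every n events. The response at level p is the table after all events with $\beta>\beta(p)$.

By Poisson splitting, the tuples follow independent Markov chains. The transition matrix T of one tuple from β down to β′ is the unique solution of

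$$\partial T/\partial\beta'=T\,(I-J_{\beta'})/\beta',\qquad T=I\ \text{ at }\beta'=\beta .$$

The matrix $A_\beta^{-1}A_{\beta'}$ solves this equation, because both sides then equal $A_\beta^{-1}(I-S)$. Equation 8, $P_1=I$, and Lemma 1 give correctness.

The expected number of events is nL, which gives the space bound. A request needs a binary search among the saved tables and a replay of at most n events. By Jensen's inequality, the search takes $O(\log(2+L))$ expected time.

For preprocessing, compute S and alias tables for its rows. By Equation 7, we can apply $J_\beta$ by taking steps of S, stopping after each with probability 1/β. The expected total number of steps is $n\int_1^\gamma\beta\,d\beta/\beta=n(\gamma-1)$. □

For uniform perturbation, S picks one of the other s−1 values uniformly, so no matrix computation is needed. With c constant, as assumed in [19], all three costs are O(n).

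## 7. LOWER BOUNDS

We show first that Theorem 2 is asymptotically sharp, and then that changes consume memory in every correct algorithm.

**Sharpness of the bound.** The logarithmic behavior in Theorem 4 does not extend to general schemes.

**THEOREM 6.** *For every $\varepsilon>0$ and every sufficiently large $\kappa_0$, there is an ordered scheme on some finite domain, and a value x, such that $\kappa\le\kappa_0$ and $N(x)\ge(1-\varepsilon)\kappa_0$.*

PROOF. See Appendix 1. □

**Memory of an arbitrary algorithm.** We let an algorithm read D, the scheme, and the list of past levels for free. It has unlimited time and fresh randomness. Everything else that it carries between requests must be held in a *state*, which is a bit string from a prefix-free set. We use the following inequality.

**LEMMA 4** (Goodman [9]). *In an ordered scheme, $0<\det K_{p,q}\le K_{p,q}(y,y)$ for all $p\ge q$ and all y.*

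PROOF. See Appendix 2. □

Let $\Lambda=-\ln\det K_{1,c}$. If $\Lambda=0$, Lemma 4 and Equation 1 show that no value ever changes, so assume $\Lambda>0$.

**THEOREM 7.** *Fix an ordered scheme and an integer $m>\Lambda+1$, and put $\tau=\Lambda/(m-1)$. There is a sequence of m requests after which, for every dataset D, the state of every correct algorithm has expected length at least*

$$e^{-2\tau}\,N(D)\,\log_2(1/\tau).$$

PROOF. The function $\det K_{1,p}$ is continuous, and it does not increase as p falls. Choose a set H of levels $1=p_1>\dots>p_m=c$ with $\det K_{p_i,p_{i+1}}=e^{-\tau}$, and request them all.

*The state determines the responses.* Suppose that the same requests are issued again. By Lemma 1 and $K_{p,p}=I$, the second list of responses equals the first with probability 1. Given the state after the first list, the two lists are independent. They are therefore constant given that state. By the source coding inequality, the expected length of the state is at least the entropy of the responses. By Lemma 1, this is the sum of the entropies of the n chains.

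*Each change contributes entropy.* By Lemma 4, every off-diagonal entry of $K_{p_i,p_{i+1}}$ is at most $1-e^{-\tau}\le\tau$. A path with d changes thus has probability at most $\tau^d$. The entropy of one chain is consequently at least $E[\mathit{disp}_H]\log_2(1/\tau)$.

*The chosen levels detect enough changes.* Take any finite $H'\supseteq H$. Let Z count the changes of its chain between $p_i$ and $p_{i+1}$. From any value at any level of H′ in this interval, the probability of no further change down to $p_{i+1}$ is a product of diagonal entries. By Lemma 4, it is at least $e^{-\tau}$. Restarting the chain at its k-th change gives $\Pr[Z=k]\ge e^{-\tau}\Pr[Z\ge k]$ for all $k\ge1$. Hence

$$E[Z]\le e^{\tau}\Pr[Z\ge1]\le e^{2\tau}\Pr[Z=1].$$

If $Z=1$, the values at $p_i$ and $p_{i+1}$ differ. Summing over i and taking the supremum over H′ gives $E[\mathit{disp}_H]\ge e^{-2\tau}N(x)$ for a tuple with true value x. Summing over the tuples completes the proof. □

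If $m-1\ge\max\{\Lambda^2,4\}$, the bound is $\Omega(N(D)\log m)$ bits. If also n and s are polynomial in m, the structure of Theorem 3 takes $O((N(D)+n+m)\log m)$ expected bits, apart from the list of levels. In this range it is optimal up to a constant factor for every ordered scheme and dataset with $N(D)=\Omega(n+m)$. There is no conflict with Theorem 5, whose words hold exact real numbers.

For uniform perturbation, a change between p and q has probability $(1-1/s)(1-q/p)$, so $N(x)=(1-1/s)\ln(1/c)$. The factor ln(1/c) hidden in the space bound of [19] is therefore necessary in the same range.

## 8. CONCLUSIONS

Compact multi-level release does not depend on uniform noise. Every continuous scheme of invertible matrices that can be released without gain from collusion makes at most κ−1 expected changes per tuple, and the coefficient of κ is best possible. Retention-replacement schemes obey a logarithmic bound and, with real arithmetic, can be served at a cost independent of the number of recipients. Our proofs use both continuity and invertibility. We leave open which bounds hold for discontinuous families, and for mechanisms with more outputs than inputs.

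## Appendix 1. Proof of Theorem 6

We build a chain that repeatedly leaves a central value and returns to it. Each excursion uses a new value, prepared so that the effects of successive excursions on the central row of the inverse nearly cancel.

**Moves.** Write $e_y$ for the unit row vector at y. Let ν be a probability vector with $\nu(y)=0$, and let $0\le\theta<1$. The *move* $(y,\nu,\theta)$ multiplies the current matrix on the right by $M_\theta$, which equals I except that row y is $(1-\theta)e_y+\theta\nu$.

We have $\det M_\theta=1-\theta$. Also $M_\theta M_{\theta'}=M_{\theta''}$, where $1-\theta''=(1-\theta)(1-\theta')$. Start from $P_1=I$, and perform finitely many moves on successive subintervals of levels, raising each θ continuously from 0. The result is an ordered scheme.

Let $u_z$ be row z of the current inverse. The old inverse is $M_\theta$ times the new one. So a move changes only $u_y$, and

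$$u_y^{\rm old}=(1-\theta)\,u_y^{\rm new}+\theta\sum_z\nu(z)\,u_z. \tag{9}$$

**Construction.** Fix an integer $\ell\ge2$, and choose δ so that $1/\delta$ is an integer larger than ℓ. Put

$$a=\frac{\ell}{\ell+1},\qquad\eta=1-a,\qquad\lambda=\ell\delta,\qquad T=\frac{\ell}{\eta\delta}.$$

The domain is $\{0,\dots,T\}$, and $x=0$. In round $k=1,\dots,T$, let r be row k−1 of the current matrix, and perform three moves:

1. $(k,\nu,\eta)$, where $\eta\nu=(1-\lambda)r+(\lambda-a)e_0$;
2. $(0,e_k,\eta)$;
3. $(k,e_0,1-\delta)$.

We check that ν is admissible. Before round k, no move has involved the values $k,\dots,T$. Their rows and columns are those of I, so $\nu(k)=0$. The entries of ν sum to 1, and only $\nu(0)$ could be negative. If $r(0)\ge a(1-\delta)$, then

$$\eta\nu(0)\ge(1-\lambda)(1-\delta)a+\lambda-a\ge\lambda-a(\lambda+\delta)=0.$$

The condition on $r(0)$ holds in round 1, where $r=e_0$. In round k, Move 1 sets entry $(k,k)$ to a, and Move 2 does not reduce it. Move 3 then makes entry $(k,0)$ at least $a(1-\delta)$. This is the condition for the next round.

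**Number of changes.** Observe the chain from 0 at level 1 and after every move. Move 1 never affects it. If it is at 0 when a round begins, it leaves with probability η, and then returns with probability $1-\delta$. If it fails to return, it never moves again. Therefore

$$N(0)\ge\sum_{k=1}^T(1-\eta\delta)^{k-1}\eta(2-\delta)\ge\Big(\frac2\delta-1\Big)(1-e^{-\ell}). \tag{10}$$

**Norm of the inverse.** Let $h_k$ be $u_0$ after k−1 rounds, so $h_1=e_0$. Before round k, we have $u_k=e_k$ and $\sum_zr(z)u_z=e_{k-1}$. By Equation 9, Move 1 sets $u_k=h_k+d_k$, where

$$d_k=\big(e_k-(1-\lambda)e_{k-1}-\lambda h_k\big)/a .$$

Moves 2 and 3 then give, respectively,

$$h_{k+1}=h_k-\frac\eta a\,d_k,\qquad u_k=h_{k+1}+\frac{d_k}{a\delta}. \tag{11}$$

Later rounds leave $u_k$ unchanged.

Put $\omega=\eta/a^2=(\ell+1)/\ell^2\le1$ and $f_k=h_k+\omega e_{k-1}$. The first part of Equation 11 becomes

$$f_{k+1}=(1+\omega\lambda)f_k-\omega\lambda(1+\omega)e_{k-1}.$$

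Thus $\|f_{k+1}\|+2\le(1+\omega\lambda)(\|f_k\|+2)$. Since $\|f_1\|\le2$ and $\omega\lambda T=(\ell+1)^2$, for all $k\le T+1$ we have

$$\|h_k\|\le\|f_k\|+2\le B:=4e^{(\ell+1)^2}.$$

The final inverse has rows $h_{T+1},u_1,\dots,u_T$. By Equation 11,

$$\kappa\le B+\frac{2+\lambda B}{a^2\delta}=\frac{2}{a^2\delta}+C_\ell, \tag{12}$$

where $C_\ell=B(1+\ell/a^2)$ does not depend on δ.

Given ε, choose ℓ with $a^2(1-e^{-\ell})>1-\varepsilon$. For large $\kappa_0$, take $1/\delta=\lfloor a^2(\kappa_0-C_\ell)/2\rfloor$. Equation 12 gives $\kappa\le\kappa_0$. Equation 10 gives $N(0)\ge a^2(1-e^{-\ell})\kappa_0-O_\ell(1)$, which is at least $(1-\varepsilon)\kappa_0$ once $\kappa_0$ is large enough. □

## Appendix 2. Proof of Lemma 4

The determinant of $K_{p,q}$ is continuous in q, never vanishes, and equals 1 at $q=p$. It is therefore positive.

Subdivide $[q,p]$, and write $K_{p,q}=K_1\cdots K_k$ accordingly. Let $t_i$ be the trace of $I-K_i$. Since $K_i$ is stochastic, every entry of $I-K_i$ has absolute value at most $t_i$. Hence $K_i(y,y)\ge1-t_i$ and $\det K_i=1-t_i+O_s(t_i^2)$. As the mesh tends to 0, so does $\max_it_i$, and

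$$-\ln K_{p,q}(y,y)\le-\sum_i\ln K_i(y,y)\le-(1+o(1))\sum_i\ln\det K_i=-(1+o(1))\ln\det K_{p,q}.$$

Passing to the limit proves the lemma. □
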